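# The optimal efficiency of the primal power affine scaling method

Claude

*Autonomous unpublished manuscript*

Saigal accelerated the primal power affine scaling method by the choice of step sizes alone, and compared two such choices by Ostrowski's measure of efficiency. We determine, for every power $r\ge 1$, the best efficiency that step sizes can guarantee independently of the dimension. It is $\log\rho$, where
$$\rho=\max_{j\ge 1}\left(\frac{2^j(2r+1)}{2^j+2r}\right)^{1/(j+1)} .$$
An explicit rule attains this efficiency asymptotically under the standard assumptions, without non-degeneracy. Conversely, for each $K$ we construct a linear program over a box, with bounded data and a well centered starting point, on which no $K$ step sizes reduce the relative error below $\exp(-(\rho+o(1))^K)$. The dimension of this program grows with $K$, and can be taken $O(K^2)$ when $2r$ is an integer. In this sense three-step quadratic convergence is optimal for Dikin's method, and Saigal's three-step rate is optimal for $1\le r\le 5/2$. For $r\ge3$ our rule is more efficient than the three-step method.

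**Keywords:** Linear programming, affine scaling methods, superlinear convergence, Ostrowski efficiency, lower bounds, Schwarzian derivative.

## 1. Introduction

Our subject is the linear program
$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$
under the following hypotheses.

ASSUMPTION 1. A feasible point $x^0>0$ is given, and an optimal solution exists.

ASSUMPTION 2. $A$ has full row rank, and $c$ is not in its row space.

The primal power affine scaling method of Saigal [13], with power $r$ and step sizes $0<\alpha_k<1$, is the iteration
$$s^k=c-A^T(AX_k^{2r}A^T)^{-1}AX_k^{2r}c,\qquad w^k=X_k^{2r-1}s^k,\qquad x^{k+1}=x^k-\alpha_k\frac{X_kw^k}{\max_i w_i^k}. \tag{2}$$
The case $r=1$ is the method of Dikin [5]. Tsuchiya and Muramatsu [17] proved its convergence on degenerate problems for step sizes up to $2/3$.

Tsuchiya and Monteiro [16] discovered that suitable step sizes make Dikin's method two-step superlinear, with rate 1.3. A step size near 1 acts as a predictor. The step size $1/2$ acts as a Newton corrector for the direction from which the optimal face is approached. Saigal [12] obtained the two-step rate 1.5 and the three-step rate 2. For $r>1$ he obtained the rates $1+r/(r+1)$ and $1+3r/(r+2)$ in [13]. He ranked these methods by their efficiency in the sense of Ostrowski [11], that is, by the logarithm of the rate divided by the number of steps. We know of no better rates, and of no result limiting the efficiency that can be reached.

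We ask how large the efficiency can be when all step size sequences are allowed. Put
$$\rho_j=\frac{2^j(2r+1)}{2^j+2r}\quad(j\ge0),\qquad \rho=\max_j\rho_j^{1/(j+1)}. \tag{3}$$
Saigal's rates are $\rho_1$ and $\rho_2$. We first extend his scheme to $j$ correctors and obtain the $(j+1)$-step rate $\rho_j$.

Our main result, theorem 14, is that for $r\ge1$ nothing better is possible in the worst case. On a class of non-degenerate box problems, the worst-case number of iterations needed to reduce the error by a factor $\epsilon$, with the best step sizes for each problem, is
$$(1+o(1))\,\frac{\log\log(1/\epsilon)}{\log\rho}.$$
For Dikin's method this equals $(3+o(1))\log_2\log(1/\epsilon)$. The step sizes need follow no pattern, and may be chosen with knowledge of the solution. As in the lower bounds of Nemirovsky and Yudin [10], the hard problem depends on the number of iterations. We do not bound the asymptotic order on one fixed problem.

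The question resembles that of Kung and Traub [8] on the optimal order of root finding, for which a proof has recently been given by Colbrook [4]. The obstacle there is lack of information. Here it is that one step size must serve many coordinates.

We treat the coordinates as a family of one-dimensional orbits and differentiate with respect to their parameters. Three ideas are borrowed. We discard parameters whose orbits come too close to a critical point, in the spirit of Benedicks and Carleson [2]. We pass to logarithmic limits, as Allamigeon et al. [1] did for central paths. We limit cancellations by the sign of the Schwarzian derivative, a tool brought to interval dynamics by Singer [14].

Section 2 treats the accelerated method. Section 3 introduces the box problems, and section 4 bounds the convergence rate of a typical coordinate. Section 5 proves the main theorem, and section 6 contains some remarks.

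Throughout, $r\ge1$ is fixed and
$$p=2r-1,\qquad q=2r+1 .$$
$X$ is the diagonal matrix of the vector $x$, and $x_N$ is the subvector indexed by $N$. We write $f\asymp f'$ if $f=O(f')$ and $f'=O(f)$. Since $\rho_j<q$ and $\rho_j\le 2^j$, the maximum in (3) is attained and $\rho<2$.

## 2. An accelerated method with $j$ corrector steps

Fix $j\ge1$. At iteration $k$ compute
$$\gamma_k=\|X_ks^k\|_1,\quad \ell_k=2+|\log\gamma_k|,\quad N_k=\{i:x_i^k\le\sqrt{\gamma_k}\},\quad \eta_k=1-\frac{\min_{i\in N_k}w_i^k}{\max_iw_i^k},$$
with $\eta_k=1$ if $N_k$ is empty. Use the first of the following choices that applies.

1. *Predictor step.* If $\eta_k\le\ell_k\gamma_k^{2r}$ and $\ell_k\gamma_k^{\rho_j-1}\le1/2$, take $\alpha_k=1-\ell_k\gamma_k^{\rho_j-1}$.
2. *Corrector step.* If $\eta_k\le1/\ell_k$, take $\alpha_k=1/(2r)$.
3. *Short step.* Take $\alpha_k=1/(4r)$.

As in [13], if $w^k$ has only one non-zero entry, a full step reaches an optimal solution and the method stops. We assume that this does not occur.

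We use two known facts.

**(F1)** The vectors $s^k$ are bounded, and $\|X_k^{2r}s^k\|\le C\,c^TX_k^{2r}s^k=C\|X_k^rs^k\|^2$, where $C$ depends only on $A$ and $c$. See [13, theorems 2 and 4]. The inequality goes back to Tseng and Luo [15].

**(F2)** With the constant step size $1/(4r)$, we have $\min_{i\in N}w^k_i/\max_iw_i^k\to1$, where $N$ is the set of zero entries of $\lim x^k$. For $r>1$ see [13, theorem 24 and relation (49)]. For $r=1$ see [17] or [9].

Summing the inequality in (F1) shows that $x^k\to x^*$ and $\|x^k-x^*\|=O(g_k)$, where $g_k=c^T(x^k-x^*)$. Let $N=\{i:x_i^*=0\}$, let $B$ be its complement, and put
$$\mathcal S=\{s=c-A^Ty:\ s_B=0\},\qquad \mathcal W=\{s_N-s_N':\ s,s'\in\mathcal S\}.$$

**LEMMA 1**

1. $s_B^k=O(g_k^{2r})$ and $\gamma_k\asymp g_k$. For large $k$, $N_k=N$.
2. On a subsequence, $x_N^k/g_k\to\bar x$ and $s^k\to s^*\in\mathcal S$. Here $\bar x\perp\mathcal W$, $\bar x^Ts_N^*=1$, and $\bar x_i^ps_i^*$ has the same value $\bar w>0$ for all $i\in N$.

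*Proof*

Since $\alpha_k\ge1/(4r)$ and $w^k$ is bounded, $\|X_k^rs^k\|^2=O(g_k-g_{k+1})\to0$. Every cluster point of $\{s^k\}$ therefore lies in $\mathcal S$. Each $s\in\mathcal S$ satisfies $s_N^Tx_N^k=g_k$, so $x_N^k\perp\mathcal W$.

The vector $s^k$ minimizes $\|X_k^rs\|$ over all $s=c-A^Ty$. Comparison with a fixed element of $\mathcal S$ gives $\|X_k^rs^k\|=O(g_k^r)$, and (F1) gives $s_B^k=O(g_k^{2r})$. Hence $g_k=(s^k)^T(x^k-x^*)=(s_N^k)^Tx_N^k+O(g_k^q)$. Together with $x^k_N=O(g_k)$, this proves part 1.

If $\liminf\eta_k>0$, all late steps are short, which contradicts (F2). Take a subsequence on which $\eta_k\to0$ and both $x_N^k/g_k$ and $s^k$ converge. Then $w_B^k/g_k^p\to0$, and $w_i^k/g_k^p\to\bar x_i^ps_i^*$ for $i\in N$. One of these limits is positive because $\bar x^Ts_N^*=1$. They are all equal because $\eta_k\to0$. □

In particular $\bar x>0$ and $s_N^*>0$, so $x^*$ and $s^*$ are optimal and strictly complementary. The relation $((s_i^*)^{-1/p})_{i\in N}\perp\mathcal W$ says that $s^*$ is the power center [13] of the optimal dual face, or its analytic center if $r=1$.

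**LEMMA 2**

For an iterate $x$, write $x_N=g(\bar x+h)$ and $\varepsilon=\|h\|_\infty+g^{2r}$. If $\varepsilon$ is small, then $\eta+g^{2r}\asymp\varepsilon$ and $s-s^*=O(\varepsilon)$. If $\varepsilon/(1-\alpha)$ is small, a step of size $\alpha$ gives
$$g^+=(1-\alpha+O(\varepsilon))\,g,\qquad \varepsilon^+\le\frac{|1-2r\alpha|\,\varepsilon+O(\varepsilon^2+g^{2r})}{1-\alpha+O(\varepsilon)}. \tag{4}$$

*Proof*

Note that $h\perp\mathcal W$ and $h^Ts_N^*=0$. By lemma 1, $s_N=s_N^*+\Delta+O(g^{2r})$ with $\Delta\in\mathcal W$. Thus
$$g^{-2r}X_N^{2r}s_N=\bar w(\bar x+2rh)+g^{-2r}X_N^{2r}\Delta+O(\varepsilon^2+g^{2r}).$$
The left side is orthogonal to $\mathcal W$, because $AX^{2r}s=0$. Taking the inner product with $\Delta$ gives $\Delta=O(\varepsilon^2+g^{2r})$. Consequently
$$w_i=\bar wg^p\bigl(1+ph_i/\bar x_i+O(\varepsilon^2+g^{2r})\bigr),\qquad i\in N,$$
while $w_B=o(g^p)$. A fixed positive combination of the numbers $h_i/\bar x_i$ vanishes, so their spread is $\asymp\|h\|_\infty$. This proves the first assertions. Moreover, for some $\theta=\alpha(1+O(\varepsilon))$,
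$$x_N^+=g\bigl[(1-\theta)\bar x+(1-2r\theta)h+O(\varepsilon^2+g^{2r})\bigr].$$
Since $g^+=(s_N^*)^Tx_N^+$, we obtain (4). □

**THEOREM 3**

Let $r\ge1$ and $j\ge1$, let assumptions 1 and 2 hold, and suppose that the method above does not stop. Then $x^k$ converges to the relative interior of the optimal face, and $s^k\to s^*$. There are infinitely many predictor steps, and consecutive late predictor steps $k<k'$ satisfy
$$k'\le k+j+1,\qquad g_{k'}=O\bigl(g_k^{\rho_j}\log(1/g_k)\bigr).$$
In particular, $\liminf k^{-1}\log\log(1/g_k)\ge(\log\rho_j)/(j+1)$.

*Proof*

Let $k$ be large and $\varepsilon$ small. By (4), a short step gives $\varepsilon^+\le0.7\varepsilon+O(g^{2r})$, and a corrector gives $\varepsilon^+=O(\varepsilon^2+g^{2r})$. In both cases $g^+/g$ stays away from 0 and 1.

At a predictor, $\varepsilon=O(\ell g^{2r})=o(1-\alpha)$. Since $q-\rho_j=2r\rho_j/2^j$, we get
$$g^+\asymp\ell g^{\rho_j},\qquad \varepsilon^+=O(g^{q-\rho_j})=O\bigl((g^+)^{2r/2^j}\bigr).$$
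These estimates and lemma 1 part 2 show that $\varepsilon_k\to0$, and hence $s^k\to s^*$.

Suppose there were only finitely many predictors. Then $\varepsilon_k\to0$ geometrically and $\ell_k=O(k)$, so all late steps are correctors. For these, $\varepsilon^+/(g^+)^{2r}\le\frac12\varepsilon/g^{2r}+O(1)$. Thus $\eta_k=O(g_k^{2r})$, which forces a predictor, a contradiction.

After a late predictor, $\varepsilon=O(g^{2r/2^j})$, so no short step follows. Each corrector doubles this exponent, up to $2r$. The predictor test is therefore passed after at most $j$ correctors. □

## 3. Box problems

### 3.1. THE RECURSION

Fix a sufficiently small $\zeta=\zeta(r)\in(0,1/4)$, and put $\Omega=(1,2)^2\times(\zeta,\zeta+\zeta^q)$. A *box problem* of dimension $n$ is given by $n$ points $(a_i,\bar a_i,\xi_i)\in\Omega$. It consists of the program
$$\text{minimize }\sum_{i=1}^nz_i\quad\text{subject to } z_i+z_i'=a_i,\quad z_i''-z_i=\bar a_i,\quad z,z',z''\ge0, \tag{5}$$
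and the starting point $z=\xi$. It is primal and dual non-degenerate, with solution $z=0$.

In (2), the direction $X^{2r}s$ maximizes $c^T\Delta-\frac12\|X^{-r}\Delta\|^2$ subject to $A\Delta=0$. For (5) this maximization separates. The coordinate with parameter $\omega=(a,\bar a,\xi)$ follows the recursion
$$z_0=\xi,\qquad z_{k+1}=z_k-t_kd(z_k),\qquad d(z)=\frac1{z^{-2r}+\psi(z)}, \tag{6}$$
where $\psi(z)=(a-z)^{-2r}+(\bar a+z)^{-2r}$ and the subscript now counts iterations. The numbers $t_k>0$ are determined by the step sizes and are common to all coordinates.

Let $g_k$ be the objective value after $k$ iterations, and define
$$\Gamma_K=\sup_{\text{box problems}}\ \ \inf_{\alpha_0,\dots,\alpha_{K-1}\in(0,1)}\ \frac{g_K}{g_0}.$$

**PROPOSITION 4**

$\liminf K^{-1}\log\log(1/\Gamma_K)\ge\log\rho$.

*Proof*

In this proof let $g$ denote the largest coordinate of $z$. Write the coordinates as $g(1+h_i)$, and put $\varepsilon=\|h\|_\infty+g^{2r}$. One step takes them to
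$$g\bigl[1-\theta+(1-2r\theta)h_i+O(\varepsilon^2+g^{2r})\bigr],\qquad\theta=tg^p=\alpha(1+O(\varepsilon)).$$
So (4) holds with constants that depend only on $r$. Initially $\varepsilon\le2g^{2r}$.

Let $j$ attain the maximum in (3), and let $\ell=\log(1/g)$. Alternate one step of size $1-\ell g^{\rho_j-1}$ with $j$ steps of size $1/(2r)$. The estimates in the proof of theorem 3 show that, for small $\zeta$, each such round preserves $\varepsilon\le\ell g^{2r}$ and replaces $g$ by $O(\ell g^{\rho_j})$. The relative error of the objective is at most $g/\zeta$. □

### 3.2. REGULAR PARAMETERS

Now fix arbitrary $t_0,\dots,t_{K-1}>0$ and regard $z_k$ as a function of $\omega$. Let $\Omega_K\subset\Omega$ be the open set on which $z_0,\dots,z_K$ are all positive.

The map $(a,\bar a)\mapsto(\psi(0),\psi'(0))$ has a non-singular Jacobian on $[1,2]^2$, since its rows have the signs $(-,-)$ and $(-,+)$. Let $\partial_0$ and $\partial_1$ be differentiation with respect to these two local coordinates, and let $\partial_2=\partial/\partial\xi$. At fixed $z$, the derivative $\psi_i=\partial_i\psi$ equals $z^i(1+O(z))$ for $i=0,1$, and $\psi_2=0$.

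In the formulas that follow, each term $O(z)$ is a function of $(z,a,\bar a)$ that remains $O(z)$ under $z\,\partial/\partial z$, $\partial/\partial a$ and $\partial/\partial\bar a$. We take $\zeta$ so small that the factors $1+O(z)$ are close to 1. Note that $d=z^{2r}(1+O(z))$. Put
$$\theta_k=1-\frac{z_{k+1}}{z_k},\qquad m_k=1-t_kd'(z_k)=1-2r\theta_k(1+O(z_k)),\qquad U_k^i=\partial_iz_k .$$
Differentiating (6), we find
$$U_{k+1}^i=m_kU_k^i+\phi_k^i,\qquad \phi_k^i=t_kd^2\psi_i, \tag{7}$$
$$\partial_im_k=-t_kd''\,(U_k^i-\chi_k^i),\qquad \chi_k^i=(d^2\psi_i)'/d'', \tag{8}$$
with all functions evaluated at $z_k$. Here $t_kd''=2rp\,\theta_kz_k^{-1}(1+O(z_k))$. For $i=2$ both $\phi^i_k$ and $\chi^i_k$ vanish, and for $i=0,1$,
$$\phi_k^i=\theta_kz_k^{q+i}(1+O(z_k)),\qquad \chi_k^i=\frac{4r+i}{2rp}\,z_k^{q+i}(1+O(z_k)).$$

The *test functions* are $z_k$, $U_k^0$, $m_k$, $\partial_0m_k$ and the sums $\sum_{l=k'}^k\partial_0m_l/m_l$, each on the open part of $\Omega_K$ where it is defined. There are $O(K^2)$ of them. Let $\delta=\exp(-3^K)$ and $\lambda=\exp(C_1K^2)$, where $C_1=C_1(r)$ is large. Call $\omega\in\Omega_K$ *regular* if
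$$|\partial_if(\omega)|\le\lambda(|f(\omega)|+\delta),\qquad i=0,1,2, \tag{9}$$
for every test function $f$ defined at $\omega$ with $|f(\omega)|\le1/\delta$.

**LEMMA 5**

The following hold uniformly in $t_0,\dots,t_{K-1}$.

1. On a line parallel to an axis of $\Omega$, a test function takes any given value with non-zero derivative at most $Z=\exp(O(K^2))$ times.
2. The non-regular points of $\Omega_K$ occupy at most a quarter of the volume of $\Omega$.

*Proof*

Khovanskii's theorem [7] concerns $n$ equations in $n$ real unknowns that are polynomials, of degrees $d_1,\dots,d_n$, in the unknowns and in $k$ exponentials of linear forms. It bounds the number of non-degenerate solutions by $2^{k(k-1)/2}(1+\sum d_i)^k\prod d_i$.

By (6)–(8), a test function $f$ is computed with $O(K)$ arithmetic operations and real powers of positive numbers. Introduce an unknown for each intermediate result, and write a power $x'=x^\gamma$ as $x=e^u$, $x'=e^{\gamma u}$. On a line, the equation $f=y$ becomes such a system with $n,k=O(K)$ and degrees at most 2. The equations for the intermediate results are triangular, so a root with $f'\ne0$ gives a non-degenerate solution. This proves part 1.

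By part 1 and a change of variables, on every such line
$$\int_{|f|\le1/\delta}\frac{|f'|}{|f|+\delta}\le Z\int_{-1/\delta}^{1/\delta}\frac{dy}{|y|+\delta}=O(Z3^K).$$
Each $\partial_i$ is a combination, with bounded coefficients, of the derivatives along the axes. Part 2 follows from Fubini's theorem and Markov's inequality, after summing over the test functions. □

## 4. The convergence rate at a regular parameter

This section proves the following statement.

**PROPOSITION 6**

Let $\tilde\rho>\rho$. For all large $K$, all $t_0,\dots,t_{K-1}>0$ and every regular $\omega\in\Omega_K$, we have $z_K\ge\exp(-\tilde\rho^K)$.

By (9), $z_k$ can be very small only if its derivatives are. By (7), these shrink when $m_k$ is small, and (8) and (9) limit how small $m_k$ can be. The main difficulty is that the two terms in (7), or in (8), may cancel.

### 4.1. PASSAGE TO EXPONENTS

We may assume $\tilde\rho<2$. Suppose that the proposition fails for infinitely many $K$, and fix a counterexample for each such $K$. Put $\mathcal D_k=-\log|\partial_2z_k|=-\sum_{l<k}\log|m_l|$. Applying (9) to $z_K$ gives $\mathcal D_K\ge\tilde\rho^K/2$.

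If $|m_k|\le1/2$, then $t_kd''(z_k)\ge1$, so (8) and (9) give $|\partial_2z_k|\le\lambda(|m_k|+\delta)$. For large $K$, induction on $k$ yields $|m_k|\ge\lambda^{-2^{k+1}}$ and $\mathcal D_k\le2(2^k-1)\log\lambda$.

Fix $\rho'\in(\rho,\tilde\rho)$. Let $k^*\le K$ maximize $\mathcal D_k/(\rho')^k$, and put $\Lambda=\mathcal D_{k^*}\ge\frac12(\tilde\rho/\rho')^K$. The bounds above give
$$K^2=o(\Lambda),\qquad\Lambda=o(3^K),\qquad k^*\to\infty .$$
Renumber the iterations so that $k^*$ becomes 0. Every fixed index $k\le0$ then makes sense for large $K$.

All limits in $K$ are taken along a fixed non-principal ultrafilter, so they exist in $[-\infty,\infty]$. For a quantity $f$ depending on $K$, define
$$v(f)=\lim\frac{-\log|f|}{\Lambda}.$$
Then $v(ff')=v(f)+v(f')$ and $v(f+f')\ge\min\{v(f),v(f')\}$, with equality if $v(f)\ne v(f')$. Since $v(\lambda)=0$ and $v(\delta)=\infty$, condition (9) gives
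$$v(\partial_if)\ge v(f)\quad\text{for every test function } f \text{ with } v(f)>-\infty. \tag{10}$$
Define
$$L_k=v(z_k),\quad H_k=qL_k,\quad M_k=v(m_k),\quad D_k=v(\partial_2z_k),\quad S_k=\min\{v(U_k^0),v(U_k^1),D_k,H_k\}.$$
The sequence $L_k$ is non-decreasing, $M_k\ge0$, and
$$0\le L_k\le S_k\le D_k\le(\rho')^k,\qquad D_{k+1}=D_k+M_k,\qquad D_0=1. \tag{11}$$
We shall contradict (11) by showing that $D_k$ grows no faster than $\rho^k$.

Call step $k<0$ a *Newton step* if $M_k>0$. For such a step $\theta_k$ stays away from 0 and 1, so $L_{k+1}=L_k$. By (8) and (10),
$$M_k\le v(U_k^i-\chi_k^i)-L_k,\qquad i=0,1,2. \tag{12}$$
The case $i=2$ gives $D_{k+1}\le2D_k$, so every $D_k$ is positive. But $D_k\to0$ as $k\to-\infty$, so infinitely many Newton steps precede each index. Each of them reduces $z$ by at least a fixed factor. Hence $\lim z_k=0$ for every $k$, and $\lim\theta_k=1/(2r)$ in a Newton step.

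We measure the effect of a cancellation by the *bonus* $G_k$ of step $k$:
$$G_k=\begin{cases}0&\text{if }S_k<H_k,\\ \max\{0,M_k-2rL_k\}&\text{if }S_k=H_k\text{ and }M_k>0,\\ S_{k+1}-H_k&\text{if }S_k=H_k\text{ and }M_k=0.\end{cases}$$
For $i=0,1$, put $u_k^i=\lim U_k^i/z_k^{q+i}$.

**LEMMA 7**

1. In a Newton step, $S_{k+1}=\min\{S_k+M_k,H_k\}$ and $M_k\le S_k-L_k+G_k$.
2. In any other step, $S_{k+1}=S_k+G_k$. In every step, $0\le G_k\le D_k-S_k$.
3. Let $G_k>0$. Then $v(U_k^1)\ge H_k+\min\{G_k,L_k\}$. If $G_k>iL_k$ with $i\in\{0,1\}$, then $u_k^i=y(q+i)$, where
$$y(x)=\frac{p+x}{2rp}\ \text{ for a Newton step},\qquad y(x)=\frac1p\ \text{ otherwise}. \tag{13}$$

*Proof*

We have $v(\phi_k^i),v(\chi_k^i)\ge H_k+iL_k$. If $S_k<H_k$, then $S_k=v(U_k^i)$ for some $i\in\{0,1,2\}$. Parts 1 and 2 follow from these facts, (7) and (12).

For part 3, put $Y^i=\chi_k^i$ in a Newton step and $Y^i=-\phi_k^i/m_k$ otherwise. By (12) or (7), $v(U_k^i-Y^i)\ge H_k+G_k$. In the second case $H_{k+1}\ge S_{k+1}>H_k$, so $\lim\theta_k=1$ and $\lim m_k=-p$. In both cases $\lim Y^i/z_k^{q+i}=y(q+i)$, and the assertions follow. □

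### 4.2. RESTRICTIONS ON THE BONUS

A *string* consists of $j\ge0$ consecutive Newton steps. Let $L,H,S,D$ be the values at its start, and let $M$ be the sum of its $M_l$. Put
$$\Phi=D-S,\qquad R=\min\{S+M,H\},\qquad F=S+M-R .$$
We call $F$ the *excess*. The initial steps with $S_l<H$ form the *climb* of the string. Define
$$\hat u(x)=\frac1{2r}\Bigl(\frac{2r}p\Bigr)^x .$$
Since $(2r/p)^{2r}>2$, we have $\hat u(q)>2/p\ge y(q)$.

**LEMMA 8**

1. If $F>iL$ with $i\in\{0,1\}$, then $u^i=\hat u(q+i)$ at the end of the string.
2. Among the steps of a string and the step after it, only the step directly after the climb can have a positive bonus. In that case the climb has excess zero, and the bonus is at most $\Phi$.

*Proof*

Let $l$ be the last step of the string. By (7), $v(U_l^i)\ge\min\{S+M-M_l,\,H+iL\}$, so $v(m_lU_l^i)>H+iL$. Hence $u_{l+1}^i=\lim\theta_l(1-\theta_l)^{-q-i}$, which is part 1.

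By part 1 and lemma 7 part 3, a step that follows a string of positive excess has no bonus. Applying this to the initial segments of the string locates the only possible bonus. Its size is bounded by lemma 7 part 2, because $D_l-S_l$ is constant along a climb of excess zero. □

A *cycle* runs from just after one non-Newton step up to and including the next, which we call its *closing step*. It consists of a string and the closing step. Let $G$ be the total bonus of the cycle, and let $T$ be the total bonus of its string. Thus $T\in\{0,G\}$. If $T>0$ then $F>L$, and if $G>T$ then $F=0$. The values after the cycle are
$$S'=R+G-T,\qquad \Phi'=\Phi+F-(G-T). \tag{14}$$

Mark the data of the preceding cycle by a superscript minus, and put $\Psi=\min\{F^-,L^-\}$. If $F^->0$, then (14) gives $S=qL^-$ and $\Phi\ge F^-$. Hence, in all cases,
$$\Psi\le S/3,\qquad\Psi\le\Phi. \tag{15}$$
Let $k$ be the closing step of the preceding cycle, and let $\theta=\lim\theta_k$. If $F^->iL^-$, then (7) and lemma 8 give
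$$\lim U_{k+1}^i/z_k^{q+i}=(1-2r\theta)\,\hat u(q+i)+\theta . \tag{16}$$
This number is non-zero when $\theta=1$.

**LEMMA 9**

If $F^->L^-$, then $G\le L^-$.

*Proof*

Suppose $G>L^-$. If $L>L^-$, then $\theta=1$, and (16) gives $v(U^1)=S+L^-$ at the start of the cycle. During the climb $v(\phi^1)\ge H+L>H+L^-$, so $v(U^1)=H+L^-$ at its end. This contradicts lemma 7 part 3.

If $L=L^-$, then $S=H$, and the bonus occurs in the first step of the cycle. By lemma 7 part 3 and (16), the function
$$f(x)=(1-2r\theta)\,\hat u(x)+\theta-(1-\theta)^xy(x)$$
vanishes at $q$ and at $q+1$. We have seen that this is impossible for $\theta=0$ and for $\theta=1$.

For $0<\theta<1$, $f$ is a non-zero exponential polynomial with the distinct bases $2r/p$, $1$ and $1-\theta$. By Rolle's theorem it has at most three real zeros in the first case of (13), and at most two in the second. Substitution gives $f(1)=0$ in both cases, and $f(0)=0$ in the first. Either way there is one zero too many. □

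The next lemma shows that a bonus has a price. The function $z$ must be almost affine in $\psi(0)$ at both ends of the climb, and this slows the Newton steps in between.

**LEMMA 10**

Let $\mu=\min\{\Psi,G\}$. Every step $l$ in the climb of the cycle satisfies $M_l\le S_l-L-\mu/2$.

*Proof*

We may assume that $\mu>0$ and that the climb is non-empty. Drop the index $i=0$ from $\partial,U,\phi,\chi$. Put $E_l=S_l-L_l$ and $n_l=\partial U_l/U_l$. The formulas of section 3.2 give
$$v(\partial m_l)\ge E_l,\qquad v(\partial f/f)\ge\min\{E_l,L_l\}\ \text{ for }f=\phi_l,\ \chi_l,\ d''(z_l), \tag{17}$$
$$\partial U_{l+1}=m_l\,\partial U_l+U_l\,\partial m_l+\partial\phi_l. \tag{18}$$
Number the steps of the climb $0,\dots,h-1$, so that step $h$ has the bonus.

*The start of the climb.* Since $qL^-=S<H$, we have $\theta=1$ in (16), and so $v(U_0)=S$. In the preceding cycle let $Q_l=v(\partial U_l)$. Then $Q_l\ge S_l$ by (10), and by (17) and (18),
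$$Q_{l+1}\ge\min\bigl\{Q_l+M_l,\ S_l+E_l,\ H^-+\min\{E_l,L^-\}\bigr\}.$$
In the last step of that cycle's climb, if there is one, $E_l\ge M_l$ and $2E_l\ge E_l+M_l\ge2rL^-$. Thus $Q_{l+1}\ge\min\{S_l+M_l,H^-+L^-\}$. In all later steps of that cycle $E_l=2rL^-$, so $Q_{l+1}\ge\min\{Q_l+M_l,H^-+L^-\}$. It follows that $v(\partial U_0)\ge H^-+\Psi$, and therefore $v(n_0)\ge\mu$.

*The end of the climb.* By lemma 7 part 3, $v(U_h)=H$. If step $h$ is a Newton step, then (10) gives $v(\partial m_h),\,v(\partial^2m_h)\ge2rL+G$. By (8) and (17), $v(\partial(U_h-\chi_h))\ge H+G$. If step $h$ is the closing step, then $v(m_h)=0$, and $v(\partial U_{h+1})\ge H+G$ by (10). In either case (17) and (18) give $v(\partial U_h)\ge H+\min\{G,L\}$. Therefore $v(n_h)\ge\mu$.

*The climb.* We have $v(U_l)=S_l$ for $0\le l\le h$. For $l<h$ put $\pi_l=\partial m_l/m_l$. By (8),
$$\nu_l:=v(\pi_l)=E_l-M_l\ge0,\qquad E_{l+1}=2E_l-\nu_l\le2rL,\qquad M_l\le rL .$$
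Division of (18) by $U_{l+1}$ gives
$$n_{l+1}=(n_l+\pi_l)\Bigl(1-\frac{\phi_l}{U_{l+1}}\Bigr)+\frac{\partial\phi_l}{U_{l+1}}. \tag{19}$$
The second factor equals $m_lU_l/U_{l+1}$ and has $v=0$. By (17), the last term has $v\ge\min\{2rL-M_l,L\}=L\ge\mu$.

Suppose that $\nu=\min_l\nu_l<\mu/2$, and write $f\equiv f'$ when $v(f-f')>2\nu$. Let $l^*$ be the last index with $\nu_l\le2\nu$. Using (19) backwards from $n_h\equiv0$, we obtain $n_{l^*}+\pi_{l^*}\equiv0$. For $l\le l^*$,
$$H-S_l\ge2rL-E_{l^*}\ge rL-\nu>\nu .$$
Thus $v(\phi_l/U_{l+1})>\nu$ for $l<l^*$. Using (19) forwards from $n_0\equiv0$, we obtain $n_l\equiv\sum_{i<l}\pi_i$ for $l\le l^*$. Hence the test function $\Pi=\sum_{l\le l^*}\pi_l$ satisfies $\Pi\equiv0$, and $\partial\Pi\equiv0$ by (10).

Now take the logarithmic derivative of $\partial m_l=-t_ld''\,U_l\,(1-\chi_l/U_l)$ for $l\le l^*$. Since $E_l$, $L$ and $H-S_l$ all exceed $\nu$, (17) shows that $v(\partial^2m_l/\partial m_l-n_l)>\nu$. Therefore $\partial\pi_l\equiv\pi_l(n_l-\pi_l)$. Summing, we find
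$$\partial\Pi-\tfrac12\Pi^2\equiv-\tfrac32\sum_{l\le l^*}\pi_l^2,$$
which is the chain rule for the Schwarzian derivative. The left side is $\equiv0$. The right side is a multiple of a sum of real squares, so it has $v=2\nu$. This contradiction shows that $\nu\ge\mu/2$. □

### 4.3. A MERIT FUNCTION

We now show that the bonuses cannot raise the growth rate. Put
$$\tau=2^{1/3},\qquad\sigma=\tau^{-2}=\tau/2=0.6299\ldots,\qquad\kappa=\sigma-\tfrac14,$$
$$W(S,\Phi)=\max\{S+\kappa\Phi,\ \ 0.9S+\Phi/2,\ \ \sigma(S+\Phi)\}.$$
The function $W$ is convex, homogeneous and increasing, and its slope in $\Phi$ is at most $\sigma$. Let $\beta=2r/q\in[2/3,1)$, so that $1/\rho_j=1-(1-2^{-j})\beta$.

**LEMMA 11**

We have $\rho\ge\tau$ and $\rho^2\ge\rho_2^{2/3}\ge\frac23\tau^2\rho_1$. For every integer $i\ge0$, $W(1,i\beta)\le\rho^i$.

*Proof*

The functions $-\beta^{-1}\log(1-3\beta/4)$ and $(1-\beta/2)(1-3\beta/4)^{-2/3}$ are increasing. Comparison with $\beta=2/3$ gives $\rho\ge\rho_2^{1/3}\ge2^{\beta/2}\ge\tau$, and also the second assertion.

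It remains to check that $W(1,x)\le2^{x/2}$ for $x\ge2/3$. For the first entry of $W$, this holds at $x=2/3$, where $2^{x/2}$ already has slope greater than $\kappa$. For the other two, the minima of $2^{x/2}-x/2$ and $2^{x/2}-\sigma x$ over the real line exceed $0.91$ and $0.73$. □

**LEMMA 12**

Every string of length $j$, with total bonus $T$, satisfies
$$\rho^{j+1}(S-\mu/4)\ge W(R,F-T) \tag{20}$$
with $\mu=0$. If $j=1$ and $T=0$, then also
$$\rho^2(S-\mu/4)\ge\tau^2(2R/3+F/2). \tag{21}$$
For the string of a cycle with a non-empty climb, both hold with $\mu=\min\{\Psi,G\}$.

*Proof*

By lemmas 7 and 10, a step of the climb satisfies $S_l+M_l-L\le2(S_l-L)-\mu/2$. If $R<H$, then $F=T=\mu=0$ and $R\le2^jS-(2^j-1)R/q$. This says $R\le\rho_jS$, which gives (20).

Let $R=H$. Suppose that the climb has $h$ steps and excess $F_0$, and put $i=j-h$. Then $0\le F_0\le2rL=\beta H$ and $F-T\le F_0+i\beta H$. Moreover,
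$$S-\mu/4\ge L+2^{-h}(2rL+F_0).$$
The right side is affine in $F_0$. At $F_0=0$, the only possibility when $h=0$, it equals $H/\rho_h$. At $F_0=\beta H$ it equals $H/\rho_{h-1}$. After multiplication by $\rho^{j+1}$, these values are at least $\rho^iH$ and $\rho^{i+1}H$. By lemma 11 they dominate $W(H,F_0+i\beta H)$ at the two endpoints, and convexity gives (20).

If $j=1$ and $T=0$, then $R+F\le2S-R/q-\mu/2$. Thus $S-\mu/4\ge R/\rho_1+F/2$, and (21) follows from lemma 11. □

At an index that directly follows a cycle, define the merit function
$$V=\begin{cases}W(S,\Phi)&\text{if }F^->L^-,\\ \max\{S+\sigma\Phi-\Psi/4,\ (S+\Phi)/\tau\}&\text{if }F^-\le L^-.\end{cases}$$
By (15), in both cases,
$$\sigma D\le W(S,\Phi)\le V\le\max\{S+\sigma\Phi,\ (S+\Phi)/\tau\}\le D. \tag{22}$$

**LEMMA 13**

A cycle with $j$ Newton steps, preceded by another cycle, changes $V$ to $V'\le\rho^{j+1}V$.

*Proof*

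We use (14), (22) and $G\le\Phi$ throughout. First we claim that
$$S+\sigma\Phi+(1-\sigma)G\le\tau V. \tag{23}$$
If $F^-\le L^-$, the left side is at most $D\le\tau V$. Otherwise $G\le S/3$ by lemma 9, and the left side is at most $1.124S+\sigma\Phi\le\tau(0.9S+\Phi/2)$.

*Case 1: $j=0$.* Here $V'$ is the larger of the left side of (23) and $D/\tau=\tau\sigma D$. So $V'\le\tau V$.

*Case 2: $j\ge1$, $G>0$, and the climb is empty.* Now $T=G$, $S=H$ and $F-T\le j\beta H$. By lemma 11 and (23),
$$V'=W(S,\Phi+F)\le\rho^jS+\sigma(\Phi+G)\le\rho^j\bigl(S+(\Phi+G)/2\bigr)\le\rho^j\tau V .$$

In the remaining cases $j\ge1$, and either $G=0$ or the climb is non-empty. So lemma 12 applies with $\mu=\min\{\Psi,G\}$, and $T>0$ implies $j\ge2$. Write $J=\rho^{j+1}\ge\tau^{j+1}$ and $\bar S=J(S-\mu/4)$.

*Case 3: $G>\Psi$.* Lemma 9 gives $F^-\le L^-$, so $JV\ge\bar S+J\sigma\Phi$. If $T=0$, then $F=0$ and $V'\le R+\Phi\le JV$. If $T>0$, then $J\ge2$ and $V'\le W(R,F-T)+2\sigma\Phi\le JV$.

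*Case 4: $G\le\Psi$ and $j\ge2$.* Here $JS\ge\bar S+G/2$. The first entry of $W$, and the average of its first two entries, give
$$JV\ge\bar S+G/2+2\kappa\Phi\ge\bar S+\sigma(\Phi+G),\qquad JV\ge0.95\bar S+\Phi/\tau .$$
If $F>L$, then $V'\le W(R,F-T)+\sigma(\Phi+T)\le JV$. If $F\le L$, then $T=0$, $F\le R/3$, and
$$V'=\max\{R+\kappa F+\sigma\Phi+(1-\sigma)G,\ (R+F+\Phi)/\tau\}.$$
This is at most $JV$, because $\bar S\ge R+\kappa F$ and $0.95(R+\kappa F)\ge(R+F)/\tau$.

*Case 5: $G\le\Psi$ and $j=1$.* Here $T=0$, $F\le R$, and
$$V'\le\max\{R+\sigma(F+\Phi)+(1-\sigma)G,\ (R+F+\Phi)/\tau\}.$$
By (21), $JS\ge\tau^2(2R/3+F/2+G/4)$. The average of the first two entries of $W$, and the second entry alone, give
$$JV\ge R+0.75F+0.377G+0.69\Phi,\qquad JV\ge0.95R+0.71F+\Phi/\tau .$$
These dominate the two terms of the maximum, in that order. □

*Proof of proposition 6*

By (20) and $T\le\Phi$, a string of length $j$ changes $D$ to
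$$R+F+\Phi\le W(R,F-T)/\sigma+2\Phi\le2\rho^{j+1}D. \tag{24}$$
Suppose all steps before some index $k_1$ were Newton steps. Then (11) and (24) would give $D_{k_1}\le2\rho^{k_1+1}(\rho'/\rho)^k$ for all $k<k_1$, although $D_{k_1}>0$. Hence the steps divide into infinitely many cycles, followed by a final string that starts at some $k_1\le0$.

Let a cycle start at $k<k_1$. By (24), (22), lemma 13 and (11),
$$1=D_0\le\frac2\sigma\rho^{1-k_1}V_{k_1}\le\frac2\sigma\rho^{1-k}D_k\le\frac{2\rho}\sigma\Bigl(\frac{\rho'}\rho\Bigr)^k .$$
Letting $k\to-\infty$ gives a contradiction. □

## 5. The optimal efficiency

It remains to choose finitely many parameters that defeat all step size sequences at once.

**THEOREM 14**

For every $r\ge1$,
$$\lim_{K\to\infty}\frac1K\log\log\frac1{\Gamma_K}=\log\rho .$$
Moreover, let $\tilde\rho>\rho$. For all large $K$ there is a box problem of dimension $\exp(O(K^2))$ on which every choice of step sizes gives $g_K/g_0\ge\exp(-\tilde\rho^K)$. If $2r$ is an integer, the dimension can be taken $O(K^2)$.

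*Proof*

By proposition 4, it suffices to construct these problems. Put $\epsilon=\exp(-\tilde\rho^K)$. For $t=(t_0,\dots,t_{K-1})$, let
$$\mathcal F_t=\{\omega\in\Omega_K:\ z_K<\epsilon\}.$$
By lemma 5 and proposition 6, $\mathcal F_t$ has at most a quarter of the volume of $\Omega$.

Consider a line parallel to an axis, and regular values $0<y<y'<\epsilon$ of $z_K$ on it. The iterates decrease, so a boundary point in $\Omega$ of the set $\{y<z_K<y'\}$ lies in $\Omega_K$ and has $z_K\in\{y,y'\}$. By lemma 5, this set consists of at most $2Z+1$ intervals. Letting $y\downarrow0$ and $y'\uparrow\epsilon$ through regular values, we see that the same holds for the intersection of $\mathcal F_t$ with the line.

Divide each side of $\Omega$ into $n_1=\lceil12(2Z+1)\rceil$ equal parts, and take the grid of the $n_1^3$ cell centers. Replace the uniform measure by the grid measure in one coordinate at a time. Each replacement changes the measure of $\mathcal F_t$ by at most $(2Z+1)/n_1$. Thus, for every $t$, at most half of the grid lies in $\mathcal F_t$.

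Form the box problem from the grid. Any step sizes determine a vector $t$ for which all grid points lie in $\Omega_K$. At least half of the coordinates then satisfy $z_K\ge\epsilon$, while all of them start below $1/2$. Hence $g_K/g_0\ge\epsilon$.

If $2r$ is an integer, membership in $\mathcal F_t$ is decided from $\omega$ and $K+1$ real parameters by $O(K)$ arithmetic operations and comparisons. By Goldberg and Jerrum [6], the Vapnik–Chervonenkis dimension of such a family is at most a constant times the product of these two counts. The complements of the sets $\mathcal F_t$ therefore have dimension $O(K^2)$.

By the net theorem of [3], for a family of dimension $d$ on a finite set, some $O(d)$ points meet every member that contains at least half of the set. Form the box problem from these $O(K^2)$ grid points. For any step sizes, one of its points lies in $\Omega_K\setminus\mathcal F_t$, so $g_K\ge\epsilon$. The factor $g_0=O(K^2)$ is absorbed by starting from a slightly smaller $\tilde\rho$. □

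**COROLLARY 15**

For $1\le r\le5/2$, the maximum in (3) is attained at $j=2$. Thus Saigal's three-step rate has the optimal efficiency in the sense of theorem 14, and $\rho=2^{1/3}$ for $r=1$. For $r\ge3$, the method of section 2 with $j=3$ is more efficient than the three-step method. As $r\to\infty$, $\rho\to2$.

*Proof*

Since $\log\rho_j$ is concave in $j$, the efficiency $(\log\rho_j)/(j+1)$ is unimodal. By lemma 11, $j=2$ is better than $j=1$. It is better than $j=3$ exactly when $(1-7\beta/8)^3/(1-3\beta/4)^4>1$. This quotient decreases for $\beta>4/7$. It exceeds 1 at $\beta=5/6$, that is $r=5/2$, and is below 1 at $\beta=6/7$, that is $r=3$. Finally, $\rho_j\to2^j$ as $r\to\infty$. □

Table 1 compares the efficiencies, with one iteration as the unit of work.

Table 1

| $r$ | three-step efficiency [12, 13] | best $j$ | rate $\rho_j$ | optimal efficiency $\log\rho$ |
|---|---|---|---|---|
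| 1 | 0.2310 | 2 | 2 | 0.2310 |
| 2 | 0.3054 | 2 | 2.5 | 0.3054 |
| 4 | 0.3662 | 3 | 4.5 | 0.3760 |
| 16 | 0.4331 | 4 | 11 | 0.4796 |
| $\to\infty$ | 0.4621 | $\to\infty$ | $\to\infty$ | 0.6931 |

## 6. Concluding remarks

For $r\ge1$, a periodic pattern of one predictor and a suitable number of correctors has the best dimension-free efficiency. Theorem 14 also shows that the gain from raising the power, observed in [13] for two particular rules, cannot be matched in this sense by better step sizes at a lower power $r\ge1$.

The cancellations treated in section 4.2 can really be arranged. For $r=1$, by (16), a step with $4-7\theta=(1-\theta)^3$, that is $\theta\approx0.559$, produces the value $u^0=1$ at which the leading terms of (7) cancel in a following predictor. Lemma 13 shows that such extra steps do not improve the efficiency when $r\ge1$. A formal count suggests that they do when $r$ is close to $1/2$, but we have not proved this. The optimal efficiency for $1/2<r<1$ remains open, as does the best order attainable in a fixed dimension.
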